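# Posterior consistency under spatial uncertainty, revisited: a Bernstein–von Mises theorem, and inconsistency in the absence of activation

Claude

*Autonomous unpublished manuscript*

## Abstract

Keller (2010) models the fMRI effect maps of a group of subjects as randomly warped, noisy copies of a template, and derives from Doob's theorem that the posterior is consistent outside an unspecified prior null set. We locate this set, under an assumption on the kernel that holds for every algebraic value of its width. Apart from finitely many values of the displacement variance, every non-constant template is identifiable, the posterior satisfies a Bernstein–von Mises theorem, and the posterior mean is asymptotically efficient. Templates with ties, such as a null background, are included. Constant templates are true exceptions: on grids of realistic size, and with the original prior, the posterior of the template is inconsistent when there is no activation. Truncating the prior on the displacement variance removes this defect.

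## 1 Introduction

Registration errors blur group activation maps. Keller (2010, Chapter 4), extending Keller et al. (2008), accounts for them through hidden Gaussian spline deformations of unknown amplitude. The theoretical support for that model is the theorem of his Section 4.4, which asserts posterior consistency for prior-almost every parameter.

That theorem gives no rate. It also says nothing about a template vanishing on part of the volume, since such templates form a null set. Finally, Doob's theorem requires identifiability, for which the thesis refers to an argument written for another parametrization (its Appendix C). That argument takes the identity to be the most probable voxel map, which is false for large displacements on a bounded grid. Moreover, the displacement variance is not identifiable when the template is constant.

To our knowledge, related work does not settle these questions. Allassonnière, Amit and Trouvé (2007) show that the posterior mode of a deformable template model approaches the set of best-fitting parameters, without reducing this set to a point. Cheng, Dryden and Huang (2016) state a Bernstein–von Mises result for curve registration, but assume the required regularity, including a nonsingular Fisher information. Bontemps and Gadat (2013) prove identifiability and logarithmic contraction rates for randomly shifted curves, using the Fourier structure of translations. Devilliers et al. (2017) prove inconsistency of Fréchet means, which optimize over the deformations rather than integrate them out.

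The difficulty here is that the deformations form no group, their variance changes from voxel to voxel, and tied template values hide which voxel was sampled. We show that the displacement probabilities are entire functions of the inverse displacement scale. A continuum of confounded parameters would give these functions a common factorization under composition, and their growth rules this out.

Section 2 describes the model, Section 3 states the results, and Section 4 discusses their limits. The longer proofs are in Appendices A–C.

## 2 Observation model

The search volume is a finite set $\mathcal V\subset\mathbb Z^3$ of $d$ voxels, divided into $N$ non-empty regions with labels $\ell(j)$. For subjects $i=1,\dots,n$ and voxels $v\in\mathcal V$, we observe $s_i(v)\ge0$ and

$$y_i(v)=\mu(\varphi_i(v))+\sigma_{\ell(\varphi_i(v))}\,\xi_i(v)+s_i(v)\,\varepsilon_i(v).$$

The $\xi_i(v)$ and $\varepsilon_i(v)$ are independent standard Gaussians. As in the thesis, the maps $s_i$ are i.i.d., with an arbitrary law $\Lambda$, and independent of everything else. The case $N=1$ is the model of its Chapter 4. General $N$ is the observation model of its Chapter 5.

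### 2.1 Deformation field model

The voxel $\varphi_i(v)$ is the one nearest to $v+u_i(v)$, where

$$u_i(v)=\sum_{b\in\mathcal B}e^{-\|v-b\|^2/2\omega^2}\,w_{i,b},\qquad w_{i,b}\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\sigma_S^2I_3).$$

The non-empty set of control points $\mathcal B\subset\mathcal V$ and the width $\omega>0$ are fixed. Thus

$$u_i(v)\sim\mathcal N(0,\sigma_S^2\kappa_v^2I_3),\qquad \kappa_v^2=\sum_{b\in\mathcal B}e^{-\|v-b\|^2/\omega^2}.$$

The parameter is $\theta=(\mu,\sigma_1^2,\dots,\sigma_N^2,\sigma_S^2)\in\Theta=\mathbb R^d\times(0,\infty)^{N+1}$. Set $\zeta_\theta(j)=(\mu(j),\sigma^2_{\ell(j)})$, and call $\theta$ *flat* if $\zeta_\theta$ is constant. For $N=1$, this means that $\mu$ is constant.

We make one assumption on the design.

**A1.** There are voxels $v_1,v_2$ such that $\kappa_{v_1}^2/\kappa_{v_2}^2$ is irrational.

**Proposition 1.** *If some voxel has its six neighbours in $\mathcal V$, then A1 holds for all but countably many $\omega$, and for every algebraic $\omega$.*

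**Proof.** Each $\kappa_v^2$ is a nonzero integer polynomial in $q=e^{-1/\omega^2}$, and two of these polynomials are not proportional. Indeed, if $\mathcal B\ne\mathcal V$, both constant terms $0$ and $1$ occur. If $\mathcal B=\mathcal V$, the constant terms equal $1$ and the coefficient of $q$ counts neighbours. It is $6$ for one voxel and at most $3$ for the lexicographically first.

So A1 can fail only when $q$ is algebraic. By the Hermite–Lindemann theorem, $q$ is transcendental when $\omega$ is algebraic. □

### 2.2 Prior specification

We write $\Pi$ for the prior and $\Pi(\cdot\mid y)$ for the posterior given the $n$ pairs $(y_i,s_i)$. At flat parameters we use the following conditions.

**P1.** The vector $(\mu,\sigma_1^2,\dots,\sigma_N^2)$ has a continuous positive density and is independent of $\sigma_S$.

**P2.** For some $\alpha>0$, $\ \liminf_{t\to\infty}t^{2\alpha}\,\Pi(\sigma_S>t)>0$.

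The prior of the thesis is hierarchical Gaussian for $\mu$, with $\mathcal{IG}(3,20)$ laws for all variances. It has a continuous positive density on $\Theta$ and finite second moments, and it satisfies P1 and P2 with $\alpha=3$.

## 3 Asymptotic properties

### 3.1 Identifiability

Let $F_{\theta,v}$ be the distribution function of $y_1(v)$, and set

$$D(\theta,\theta_0)=\max_v\sup_t|F_{\theta,v}(t)-F_{\theta_0,v}(t)|.$$

**Theorem 1 (Identifiability and regularity).** *Assume A1. There is a finite set $\mathcal E\subset(0,\infty)$, depending only on $(\mathcal V,\mathcal B,\omega)$, such that the following holds for every non-flat $\theta_0$ with $\sigma_{S,0}\notin\mathcal E$.*

*(i) For every $\epsilon>0$, $\ \inf\{D(\theta,\theta_0):\theta\in\Theta,\ \|\theta-\theta_0\|\ge\epsilon\}>0$.*

*(ii) The model is differentiable in quadratic mean at $\theta_0$, and its Fisher information $I_0$ is nonsingular.*

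The proof is in Appendix B. In (i), the competing $\theta$ ranges over the whole non-compact parameter space. The single-voxel marginals alone therefore determine the template and all the variances.

### 3.2 Limit of the posterior distribution

**Theorem 2 (Bernstein–von Mises theorem).** *Assume A1, and let $\theta_0$ be non-flat with $\sigma_{S,0}\notin\mathcal E$. Let $\Pi$ have a density that is continuous and positive near $\theta_0$. Then the posterior is almost surely consistent at $\theta_0$, and*

$$\big\|\Pi\big(\sqrt n(\theta-\theta_0)\in\cdot\mid y\big)-\mathcal N(\Delta_n,I_0^{-1})\big\|_{TV}\longrightarrow0$$

*in probability. Here $\Delta_n=n^{-1/2}I_0^{-1}\sum_i\dot l_{\theta_0}(y_i,s_i)$, and $\dot l$ is the score. If $\Pi$ has finite second moments, the posterior mean satisfies $\sqrt n(\hat\theta-\theta_0)\Rightarrow\mathcal N(0,I_0^{-1})$.*

**Proof.** Let $\delta>0$ be the infimum in Theorem 1(i). Reject $\theta_0$ when, for some $v$, the empirical distribution function of the $y_i(v)$ differs from $F_{\theta_0,v}$ by more than $\delta/2$ in supremum norm. By the Dvoretzky–Kiefer–Wolfowitz inequality, both error probabilities are at most $2de^{-n\delta^2/2}$, uniformly over $\|\theta-\theta_0\|\ge\epsilon$.

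The score bound in Appendix B.3 shows that the Kullback–Leibler divergence $K(\theta_0,\theta)$ tends to $0$ as $\theta\to\theta_0$. Schwartz's (1965) theorem, which requires such tests and positive prior mass on Kullback–Leibler neighbourhoods, gives almost sure consistency.

Theorem 10.1 of van der Vaart (1998) requires differentiability in quadratic mean, a nonsingular information, uniformly consistent tests, and a continuous positive prior density at $\theta_0$. All of these hold, and the limit in total variation follows. His Theorem 10.8, with quadratic loss, gives the last claim. □

The excluded parameters form a Lebesgue null set. Under A1, Theorem 2 therefore contains the theorem of the thesis, and adds the rate $n^{-1/2}$ with the efficient covariance.

### 3.3 Absence of activation

At a flat parameter, $\sigma_S$ cannot be learned. Whether the template can be learned depends on the prior tail of $\sigma_S$.

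**Theorem 3 (Flat parameters).** *Let $\theta_0$ be flat and assume P1.*

*(i) If the prior of $\sigma_S$ has bounded support, the posterior of $(\mu,\sigma_1^2,\dots,\sigma_N^2)$ is almost surely consistent.*

*(ii) Assume A1 and P2. Let $N=1$, and let $\mathcal V$ be a box with sides $m_1\ge m_2\ge m_3\ge3$, where $m_1>8\alpha+18$. Put $d_0=\prod_a(m_a-2)$. There is a constant $C$ such that, for every $0<\epsilon\le\sigma_0/2$,*

$$\Pi\big(\|\mu-\mu_0\|_\infty\le\epsilon\mid y\big)\le C\epsilon^{d_0}+o_P(1).$$

*In particular, the posterior of $\mu$ is inconsistent.*

The proof is in Appendix C. In (ii), it is cheaper a priori to explain a featureless sample by displacements that leave the volume than by a template that is flat at every voxel. The interior voxels then drop out of the likelihood.

**Corollary.** *Take $N=1$, the prior of the thesis, an algebraic $\omega$, and a box whose sides are at least $3$ and whose longest side is at least $43$. For every $\sigma_{S,0}\notin\mathcal E$, the posterior of the template is consistent if and only if the true template is not constant.*

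The $45\times62\times52$ volume used in the thesis has these dimensions.

## 4 Discussion

Under the original prior, Doob's exceptional set contains the hypothesis of no activation, even when only the template is of interest. Truncating the prior at some $\sigma_S\le T$ restores consistency of the template there, and preserves Theorem 2 for $\sigma_{S,0}<T$.

Some questions remain open. We do not compute $\mathcal E$, and we do not know whether it can be taken empty or whether A1 can be dropped. The grid and $\omega$ are fixed throughout. Theorem 3(ii) concerns the limiting posterior distribution, so it says nothing about the posterior mean or about small cohorts. Its bound on $m_1$ has not been optimized.

## Appendix A. Displacement probabilities as entire functions

We drop the subject index and set

$$x=1/\sigma_S,\qquad P_x(v,j)=\mathbb P(\varphi(v)=j),\qquad P_x(v,A)=\sum_{j\in A}P_x(v,j).$$

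All entries of $P_x$ are positive, and $P_x\to I$ as $x\to\infty$. As $x\to0$, every row tends to the law of $\arg\max_j\langle j,Z\rangle$, with $Z\sim\mathcal N(0,I_3)$.

For $\kappa>0$, let $\mathcal H_\kappa$ be the smallest real vector space of entire functions that contains the constants and is stable under the operators

$$J_bh(x)=\int_0^xe^{-bt^2}h(t)\,dt,\qquad b\in\kappa^{-2}\mathbb Q_{>0}.$$

By induction, its elements are real on $\mathbb R$ and satisfy $|h(x)|\le Ce^{C|x|^2}$. The space is also stable under $x\mapsto-x$.

**Lemma 1.** *The map $x\mapsto P_x(v,j)$ extends to an element of $\mathcal H_{\kappa_v}$. Every non-constant $h\in\mathcal H_\kappa$ has the following properties.*

*(a) It is bounded on $S=\{\operatorname{Re}x^2\ge0\}$ and unbounded on the imaginary axis.*

*(b) It has finite limits at $\pm\infty$. As $x\to+\infty$,*

$$h(\pm x)-h(\pm\infty)\sim C_\pm x^{-l_\pm}e^{-a_\pm x^2},$$

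*with $C_\pm\ne0$, integers $l_\pm$, and $a_\pm\in\kappa^{-2}\mathbb Q_{>0}$.*

**Proof.** Let $\gamma$ denote standard Gaussian measure in any dimension. Then $P_x(v,j)=\gamma(xC)$, where $C=(C_j-v)/\kappa_v$ and $C_j$ is the Voronoi cell of $j$. Since $C_j$ is a rational polyhedron, the squared distances from $0$ to the affine hulls of the faces of $C$ lie in $\kappa_v^{-2}\mathbb Q$.

A facet $F$ with outer unit normal $n_F$ and equation $\langle n_F,z\rangle=b_F$ moves at normal speed $b_F$ under dilation. Hence

$$\frac d{dx}\gamma(xC)=\sum_F\frac{b_F}{\sqrt{2\pi}}\,e^{-b_F^2x^2/2}\,\gamma\big(x(F-b_Fn_F)\big),$$

where the last measure is taken in $n_F^\perp$. By Pythagoras' theorem, each $F-b_Fn_F$ has the same rationality property. Induction on the dimension proves the first claim.

Next, every $h\in\mathcal H_\kappa$ can be written, for $\operatorname{Re}x\ge0$, as a finite sum

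$$h(x)=h(+\infty)+\sum_{a\in\kappa^{-2}\mathbb Q_{>0}}e^{-ax^2}\int_0^\infty e^{-xt}\rho_a(t)\,dt,\tag{1}$$

with each $\rho_a$ entire and integrable on $[0,\infty)$. To see that $J_b$ preserves this form, write

$$J_bh(x)=\text{const}-\int_0^\infty e^{-b(x+s)^2}h(x+s)\,ds.$$

In this integral, the constant term of $h$ produces a term with exponent $b$ and a Gaussian $\rho$. The term $(a,\rho)$ produces one with exponent $a'=a+b$ and

$$\tilde\rho(\tau)=\int_0^{\tau/2a'}e^{-a's^2-s(\tau-2a's)}\rho(\tau-2a's)\,ds,$$

which is again entire and integrable.

Apply (1) to $h(x)$ and to $h(-x)$. This gives boundedness on $S$. Watson's lemma, applied to the smallest $a$ with $\rho_a\not\equiv0$, gives (b).

Finally, suppose that $h$ is bounded on the imaginary axis. Its order is at most $2$, so the Phragmén–Lindelöf principle bounds it in the four remaining sectors of opening $\pi/4$. Then $h$ is constant. □

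The next lemma is the key step. Its proof starts from a construction in the spirit of the common factors of Eremenko and Rubel (1996), and uses two classical theorems.

- **Wiman** (Titchmarsh, 1939, Chapter 8). A non-constant entire function of order less than $1/2$ is unbounded on every curve tending to infinity.
- **Pólya (1926).** If $\Psi,\psi$ are non-constant entire functions, $\Psi$ has positive order and $\Psi\circ\psi$ has finite order, then $\psi$ is a polynomial.

**Lemma 2.** *Let $\kappa_1^2/\kappa_2^2$ be irrational, and let $h_i,\tilde h_i\in\mathcal H_{\kappa_i}$ be non-constant, for $i=1,2$. Suppose that $h_i=\tilde h_i\circ g$, $i=1,2$, on an open interval $U\subset(0,\infty)$, where $g:U\to(0,\infty)$ is real analytic. Then $g(x)^2=\lambda x^2+c$ for some $\lambda>0$ and $c\in\mathbb R$.*

**Proof.** *Step 1: a common outer factor.* Put $H=(h_1,h_2)$ and $\tilde H=(\tilde h_1,\tilde h_2)$. Call a *branch* a germ of an injective holomorphic map $(\mathbb C,0)\to\mathbb C^2$, up to a biholomorphic change of parameter. Every non-constant holomorphic germ factors through a unique branch.

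With their parametrizations as charts, the branches form a disconnected Riemann surface, made of the analytic configurations of Weyl (1955, §§2–3). The map $\nu$ sending a branch to its centre is holomorphic.

Thus $H=\nu\circ H^\sharp$ and $\tilde H=\nu\circ\tilde H^\sharp$, where $H^\sharp$ and $\tilde H^\sharp$ are non-constant holomorphic maps from $\mathbb C$ to this surface. Since $g$ is non-constant, $H^\sharp=\tilde H^\sharp\circ g$ on $U$. The union of the two images is therefore a connected Riemann surface.

Its universal cover is not the disc, by Liouville's theorem. It is not the sphere, because $\nu$ is non-constant. So it is $\mathbb C$. Choosing lifts that agree at one point, we obtain non-constant entire functions $\Psi_1,\Psi_2,\psi,\tilde\psi$ with

$$h_i=\Psi_i\circ\psi,\qquad\tilde h_i=\Psi_i\circ\tilde\psi,\qquad\psi=\tilde\psi\circ g\ \text{ on }U.$$

*Step 2: the inner factors are polynomials.* The cluster set of $\psi(x)$ on the Riemann sphere, as $x\to+\infty$, is connected. Its finite points lie in the discrete set $\Psi_1^{-1}(h_1(+\infty))$. It is therefore a single point $z_0$.

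Suppose that $z_0$ is finite. Then $h_i(x)-h_i(+\infty)\sim C_i(\psi(x)-z_0)^{k_i}$ for some integers $k_i\ge1$. By Lemma 1(b), $a_+(h_1)/a_+(h_2)=k_1/k_2$. This ratio is a nonzero rational multiple of $\kappa_2^2/\kappa_1^2$, a contradiction.

So $\psi(x)\to\infty$, and $\Psi_1$ is bounded on a curve tending to infinity. By Wiman's theorem its order is at least $1/2$. By Pólya's theorem, $\psi$ and $\tilde\psi$ are polynomials.

*Step 3: their degrees.* Let $k=\deg\psi$. For each $k$-th root of unity $\eta$ and each large $x$, there is $x'=\eta x+O(1)$ with $\psi(x')=\psi(x)$, and hence $h_1(x')=h_1(x)$.

If $k\ge3$, the $\eta^2$ sum to zero, so one of them has negative real part. For this $\eta$, large imaginary $x$ gives $x'\in S$. This contradicts Lemma 1(a).

If $k=2$, then $\psi(e-x)=\psi(x)$ for some $e\in\mathbb C$, so $h_1(e-x)=h_1(x)$. By conjugation the same holds with $\bar e$, so $e-\bar e$ is a period of $h_1$. Lemma 1(a) forces $e$ to be real. Comparing the two sides as $x\to+\infty$ by Lemma 1(b) gives $a_+x^2=a_-(x-e)^2+O(\log x)$. Hence $e=0$.

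So $\psi$ is an affine function of $x^k$, with $k\in\{1,2\}$. Likewise $\tilde\psi$ is an affine function of $x^{\tilde k}$, with $\tilde k\in\{1,2\}$.

*Step 4: conclusion.* On $U$ we now have $g^{\tilde k}=\lambda x^k+c$ with $\lambda\neq0$. Both $\lambda$ and $c$ are real because $g$ is. Moreover, $h_1(x)=\tilde h_1(\tilde x)$ for all complex pairs satisfying $\tilde x^{\tilde k}=\lambda x^k+c$.

Suppose that $k\ne\tilde k$, or that $k=\tilde k=2$ and $\lambda<0$. Then large imaginary values of one variable correspond to real values of the other, which contradicts Lemma 1(a).

If $k=\tilde k=1$, then $h_1(x)=\tilde h_1(\lambda x+c)$. Lemma 1(b) gives $c=0$ as in Step 3, so $g^2=\lambda^2x^2$. The remaining case, $k=\tilde k=2$ with $\lambda>0$, is the claim. □

## Appendix B. Proof of Theorem 1

### B.1 The exceptional set

If $\emptyset\ne A\subsetneq\mathcal V$, the function $x\mapsto P_x(v,A)$ is non-constant. Indeed, it lies in $(0,1)$ and tends to $0$ or $1$.

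For surjections $L,\tilde L:\mathcal V\to\{1,\dots,r\}$ with $r\ge2$, let $Z(L,\tilde L)$ be the set of $(x,\tilde x)\in(0,\infty)^2$ such that $(L,x)\ne(\tilde L,\tilde x)$ and

$$P_x(v,L^{-1}(k))=P_{\tilde x}(v,\tilde L^{-1}(k))\qquad\text{for all }v,k.\tag{2}$$

We claim that this set is countable. With $v_1,v_2$ from A1, put

$$h_i(x)=P_x(v_i,L^{-1}(1)),\qquad\tilde h_i(x)=P_x(v_i,\tilde L^{-1}(1)).$$

Only countably many points of $Z(L,\tilde L)$ have $\tilde h_1'(\tilde x)=0$. If the set were uncountable, it would therefore contain a non-isolated point $(x_*,\tilde x_*)$ with $\tilde h_1'(\tilde x_*)\ne0$.

Near this point, the equation $h_1(x)=\tilde h_1(\tilde x)$ defines an analytic graph $\tilde x=g(x)$. By the identity theorem, all the equations (2) hold along this graph. Lemma 2 gives $g(x)=\sqrt{\lambda x^2+c}$ with $\lambda>0$.

This function is analytic and positive on $[x_*,\infty)$, so (2) persists there. Letting $x\to\infty$ yields $L=\tilde L$. Then $h_1=h_1\circ g$, and Lemma 1(b) forces first $\lambda=1$ and then $c=0$. Thus $(L,x_*)=(\tilde L,\tilde x_*)$, a contradiction.

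Call $x>0$ *exceptional* in any of the following cases:

- $x$ is the first coordinate of a point of some $Z(L,\tilde L)$;
- $\det P_x=0$;
- $\partial_xP_x(v_1,A)=0$ for some $\emptyset\ne A\subsetneq\mathcal V$.

There are finitely many choices of $L,\tilde L,A$, and $\det P_x$ is analytic and tends to $1$. So the exceptional set is countable.

By construction, the elements of $\mathcal H_\kappa$ are Pfaffian functions on $\mathbb R$. Wilkie (1999) proved that the real field expanded by these functions is o-minimal: every definable subset of $\mathbb R$ is a finite union of points and intervals. The exceptional set is definable and countable, hence finite. Let $\mathcal E$ be the set of inverses of its elements.

### B.2 Separation

We use the classical fact that the functions

$$t\mapsto t^ke^{iat-bt^2/2},\qquad(k,a,b)\in\mathbb N\times\mathbb R\times[0,\infty),\tag{3}$$

are linearly independent (compare Teicher, 1963). To check it, divide a vanishing combination by $e^{-bt^2/2}$ for the smallest $b$ present. The terms with this $b$ form an exponential polynomial that tends to $0$ at infinity, so they vanish.

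Let $G_{\theta,v}=\sum_jP_x(v,j)\,\delta_{\zeta_\theta(j)}$. The characteristic function of $y(v)$ is

$$\mathbb E\big[e^{-t^2s(v)^2/2}\big]\int e^{iat-bt^2/2}\,dG_{\theta,v}(a,b).$$

Its first factor is positive and does not depend on $\theta$.

Suppose that $D(\theta_k,\theta_0)\to0$. A Gaussian with mean $a$ and variance at least $b$ has mass at least $1/2$ outside $[-R,R]$ when $|a|\ge R$ or $b\ge4R^2$. Hence $(G_{\theta_k,v})_k$ is tight on $\mathbb R\times[0,\infty)$. Each limit point has at most $d$ atoms, so it equals $G_{\theta_0,v}$ by (3). Therefore

$$G_{\theta_k,v}\Rightarrow G_{\theta_0,v}\qquad\text{for every }v.\tag{4}$$

This holds for every $\theta_0$, flat or not.

Now let $\theta_0$ be non-flat, with $x_0=1/\sigma_{S,0}$ not exceptional. Pass to a subsequence along which $x_k\to x\in[0,\infty]$.

- If $x=\infty$, then $G_{\theta_0,v}$ is a Dirac mass. This is impossible, since it charges every value of $\zeta_{\theta_0}$.
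- If $x=0$, then $G_{\theta_0,v}$ does not depend on $v$. So $P_{x_0}1_A$ is constant for a level set $A$ of $\zeta_{\theta_0}$. This is impossible, since $P_{x_0}$ is invertible and fixes the constants.
- Otherwise the entries of $P_{x_k}$ are bounded below. By tightness, a subsequence of $\zeta_{\theta_k}$ converges to some $\zeta$, and $\sum_jP_x(v,j)\delta_{\zeta(j)}=G_{\theta_0,v}$ for every $v$.

In the last case, $\zeta_{\theta_0}$ and $\zeta$ have the same range. Numbering its points turns them into surjections $L,\tilde L$ that satisfy (2) at $(x_0,x)$. Since $x_0$ is not exceptional, $L=\tilde L$ and $x=x_0$.

Every subsequence of $(\theta_k)$ thus has a further subsequence tending to $\theta_0$. This proves (i).

### B.3 Fisher information

With respect to $dy\otimes\Lambda$, one observation has density

$$p_\theta(y\mid s)=\sum_\varphi\pi_x(\varphi)\prod_v\mathcal N\big(y(v);\,\mu(\varphi(v)),\,\sigma^2_{\ell(\varphi(v))}+s(v)^2\big).$$

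The sum runs over the voxel maps of positive probability. This finite set does not depend on $x$, and the weights $\pi_x(\varphi)$ are smooth in $x$.

Put $z(v)=y(v)/\sqrt{1+s(v)^2}$. Uniformly in $s$, and locally uniformly in $\theta$, the score is bounded by $C(1+\|z\|^2)$ and the conditional density of $z$ is bounded by $Ce^{-\|z\|^2/C}$. The information is therefore finite and continuous. Differentiability in quadratic mean follows from Lemma 7.6 of van der Vaart (1998).

Write $b(j)=\sigma^2_{\ell(j)}$, and suppose that the information at $\theta_0$ vanishes in a direction $(\dot\mu,\dot b,\dot x)$. Then the corresponding derivative of $p_\theta(\cdot\mid s)$ vanishes for almost every $s$. Taking the Fourier transform of the marginal at $v$ gives, at $\theta_0$ and for all $t$,

$$\sum_j\Big\{\dot x\,\partial_xP_x(v,j)+P_x(v,j)\big(it\dot\mu(j)-\tfrac12t^2\dot b(j)\big)\Big\}e^{it\mu(j)-b(j)t^2/2}=0.$$

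By (3), each level set $A$ of $\zeta_{\theta_0}$ satisfies

$$\dot x\,\partial_xP_x(v_1,A)=0,\qquad P_x(1_A\dot\mu)=0,\qquad P_x(1_A\dot b)=0.$$

Since $x_0$ is not exceptional, $\dot x$, $\dot\mu$ and $\dot b$ all vanish. This proves (ii). □

## Appendix C. Proof of Theorem 3

Let $\zeta_{\theta_0}\equiv\zeta_0=(c_0,\sigma_0^2)$. Given $s$, the data are then Gaussian. By convexity of the divergence,

$$K(\theta_0,\theta)\le C\sum_v\mathbb E_\theta\|\zeta_\theta(\varphi(v))-\zeta_0\|^2\tag{5}$$

whenever the values of $\zeta_\theta$ stay in a fixed compact subset of $\mathbb R\times(0,\infty)$.

### C.1 Bounded support

On $\{\sigma_S\le T\}$, the entries $P_x(v,v)$ are bounded below. By (4), $D(\theta_k,\theta_0)\to0$ then implies $\zeta_{\theta_k}(v)\to\zeta_0$ for every $v$. The tests used for Theorem 2 therefore have exponentially small errors against $\{\max_v\|\zeta_\theta(v)-\zeta_0\|\ge\epsilon\}$. By (5) and P1, Schwartz's theorem applies. This proves (i).

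### C.2 Polynomial tail

We compare prior volumes, as in the analysis of singular models (Watanabe, 2009; Rousseau and Mengersen, 2011). Put

$$f=\mu-c_0,\qquad R=\sigma_0/2,\qquad\epsilon_n=n^{-1/2}\log n,\qquad L_n(\theta)=\prod_i\frac{p_\theta}{p_{\theta_0}}(y_i\mid s_i).$$

Let $e(j)$ be the number of non-extreme coordinates of the voxel $j$. Corners have $e=0$, edge voxels have $e=1$, and the $d_0$ interior voxels have $e=3$. The Voronoi cells are products of intervals, so as $x\to0$,

$$P_x(v,j)=2^{e(j)-3}\Big(\frac{x}{\sqrt{2\pi}\,\kappa_v}\Big)^{e(j)}(1+O(x)).\tag{6}$$

*Step 1: a lower bound on the evidence.* Let $U_n$ be the set of parameters with

$$\sigma_S\ge n,\qquad\|f\|_\infty\le R,\qquad|f|\le n^{-1/2}\text{ at the eight corners},\qquad|\sigma^2-\sigma_0^2|\le n^{-1/2}.$$

By P1 and P2, $\Pi(U_n)\ge c\,n^{-2\alpha-9/2}$. By (5) and (6), $nK(\theta_0,\theta)\le C$ on $U_n$.

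Since $\mathbb E_0(\log L_n)^+\le\mathbb E_0L_n=1$, we have $\mathbb E_0(\log L_n)^-\le C+1$ on $U_n$. Jensen's inequality for $\Pi(\cdot\mid U_n)$, followed by Markov's inequality, gives

$$\Big(\int L_n\,d\Pi\Big)^{-1}=O_P(n^{2\alpha+9/2}).$$

By Fubini's theorem, a set $B_n$ therefore has vanishing posterior probability in either of two cases:

- $\Pi(B_n)=o(n^{-2\alpha-9/2})$;
- there are tests with vanishing level whose type II error is $o(n^{-2\alpha-9/2})$, uniformly on $B_n$.

*Step 2: two moments must match.* Put $X(v)=f(\varphi(v))$. Let $M(\theta)$ be the largest of the numbers

$$|\mathbb E_\theta X(v)|,\qquad\big|\mathbb E_\theta X(v)X(v')+(\sigma^2-\sigma_0^2)1_{v=v'}\big|,\qquad v,v'\in\mathcal V.$$

For a large constant $\bar\sigma$, the frequency of the event $|y_i(v)-c_0|\le1$ tests $\theta_0$ against $\{\sigma>\bar\sigma\}$ with exponentially small errors.

Choose $\bar s$ such that $\Omega=\{\max_vs(v)\le\bar s\}$ has probability $p>0$. Consider the variables

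$$(y(v)-c_0)1_\Omega,\qquad\big[(y(v)-c_0)(y(v')-c_0)-(\sigma_0^2+s(v)^2)1_{v=v'}\big]1_\Omega.$$

They are centred under $\theta_0$. On $\{\|f\|_\infty\le R,\ \sigma\le\bar\sigma\}$ they are uniformly sub-exponential, and their largest absolute mean is $pM(\theta)$.

Reject when one of their sample means exceeds $p\epsilon_n/2$ in absolute value. By Bernstein's inequality, the errors against $M(\theta)>\epsilon_n$ are $O(e^{-c\log^2n})$. Hence

$$\Pi(\|f\|_\infty\le R,\ M>\epsilon_n\mid y)\to0\quad\text{in probability}.$$

For large $n$, the conditions $\|f\|_\infty\le R$ and $M\le\epsilon_n$ place $(\mu,\sigma^2)$ in the compact set

$$\mathcal K=\{\|f\|_\infty\le R,\ \sigma_0^2/2\le\sigma^2\le2\sigma_0^2\}.$$

On $\mathcal K$, the prior density of $(\mu,\sigma^2)$ is bounded above and below by positive constants.

*Step 3: intermediate displacements.* By A1 there are voxels with $\kappa_v<\kappa_{v'}$. Put

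$$Q=\sum_{e(j)=0}f(j)^2,\qquad W=\sum_{e(j)\ge1}x^{e(j)}f(j)^2.$$

For small $x$, (6) gives

$$2M\ge\mathbb EX(v)^2-\mathbb EX(v')^2\ge cW-CxQ.\tag{7}$$

As $x\to0$, the pair $(\varphi(v),\varphi(v'))$ tends to the pair of corners indicated by the signs of $u(v)$ and $u(v')$. The matrix of its limiting law is the third tensor power of

$$\frac14\begin{pmatrix}1+\varrho&1-\varrho\\1-\varrho&1+\varrho\end{pmatrix},\qquad\varrho=\frac2\pi\arcsin\operatorname{corr}\big(u^1(v),u^1(v')\big),$$

where $u^1$ is the first coordinate of $u$. The kernel is positive, so $\varrho>0$ and this matrix is positive definite.

Split $f$ into its corner part and the remainder. The Cauchy–Schwarz inequality gives, for small $x$,

$$M\ge\mathbb EX(v)X(v')\ge cQ-C\sqrt{QW}-CW.$$

Thus $Q\le C(M+W)$. Combined with (7), this yields a constant $T$ such that $W\le CM$ whenever $\sigma_S\ge T$.

Suppose that $T\le\sigma_S\le n^{3/8}$ and $M\le\epsilon_n$. Then every edge voxel satisfies $f(j)^2\le Cn^{-1/8}\log n$. There are $4\sum_a(m_a-2)\ge4m_1$ edge voxels. So these parameters, within $\mathcal K$, have prior mass $O(n^{-m_1/4}\log^{2m_1}n)$.

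*Step 4: bounded displacements.* We claim that $\operatorname{rank}P_x\ge k:=\lceil m_1/2\rceil$ for every $x>0$. Take $k$ voxels with distinct first coordinates, and suppose that their rows are linearly dependent.

Summing over the last two coordinates, we obtain a nonzero combination of $k$ univariate Gaussian densities whose integral vanishes on each of $m_1$ disjoint intervals. It therefore has at least $m_1$ sign changes. These persist after a small perturbation that makes the variances distinct.

However, a nonzero combination of $k$ Gaussian densities with distinct variances has at most $2k-2$ zeros (Kalai, Moitra and Valiant, 2010). Since $2k-2<m_1$, the claim follows.

With $P_\infty=I$, the $k$-th largest singular value of $P_x$ is continuous and positive on the compact set $[1/T,\infty]$. Now $M\le\epsilon_n$ implies $\|P_xf\|_\infty\le\epsilon_n$. So the parameters in $\mathcal K$ with $\sigma_S\le T$ and $M\le\epsilon_n$ have prior mass $O(\epsilon_n^k)=O(n^{-m_1/4}\log^kn)$.

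By assumption, $m_1/4>2\alpha+9/2$. Let $\Theta_n=\{(\mu,\sigma^2)\in\mathcal K,\ \sigma_S>n^{3/8}\}$. Steps 1–4 show that

$$\Pi\big(\{\|f\|_\infty\le R\}\setminus\Theta_n\mid y\big)\to0\quad\text{in probability}.\tag{8}$$

*Step 5: the interior leaves the likelihood.* For $\theta\in\Theta_n$, let $\theta^\circ$ be obtained by setting $f=0$ at the interior voxels. The mixtures $p_\theta$ and $p_{\theta^\circ}$ differ only through maps $\varphi$ that hit the interior. By (6), these maps have total probability at most $Cn^{-9/8}$.

Put $z_i(v)=(y_i(v)-c_0)/\sqrt{\sigma_0^2+s_i(v)^2}$, which is standard Gaussian under $\theta_0$. At observation $i$, any two components of the two mixtures have ratio at most $Ce^{C\|z_i\|}$. Consequently,

$$\sum_{i=1}^n\sup_{\Theta_n}\Big|\frac{p_\theta}{p_{\theta^\circ}}(y_i\mid s_i)-1\Big|\le Cn^{-9/8}\sum_{i=1}^ne^{C\|z_i\|}=O_P(n^{-1/8}).$$

Hence $L_n(\theta)/L_n(\theta^\circ)\to1$ in probability, uniformly on $\Theta_n$.

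The function $L_n(\theta^\circ)$ does not depend on the $d_0$ interior values of $f$. Integrating these out first, and using the two-sided bound on the prior density, we obtain

$$\int_{\Theta_n\cap\{\|f\|_\infty\le\epsilon\}}L_n\,d\Pi\le(1+o_P(1))\,C\epsilon^{d_0}\int_{\Theta_n}L_n\,d\Pi.$$

Together with (8), this proves (ii). □
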